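\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\est}{\widehat{\Delta}_w}

\begin{document}

\begin{center}
{\Large\bf Weighted allocations: finite-sample Chernoff and Sanov bounds, and optimality of concomitant-based estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Weighted capital allocations are estimated by linear combinations of concomitants. Limit theorems for these estimators do not say how probable a given error is at a given sample size $n$, nor whether another estimator could do better. We address both questions. First, the estimator obeys Chernoff's inequality, with the exact exponent and the prefactor $en^{3/2}$, for every $n$, every integrable weight function, and every law under which the company's risk is continuous. Second, for square-integrable weights and bounded risks, it obeys a finite-sample Sanov inequality with the true, generally non-convex, rate function. No smoothness or monotonicity is assumed. It follows that no estimator has an essentially better error exponent. Finally, for bounded weights that are smooth near the endpoints, and under a finite second moment, the estimator attains every locally uniform rate that any estimator attains, and it is efficient whenever any estimator is. The proofs represent a tilted ordered sample as a mixture of populations, at an additional entropy cost of order $\log n$.

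\medskip\noindent
{\it Key words and phrases:} weighted allocation, concomitant, $L$-statistic, relative entropy, large deviations, efficiency.

\medskip\noindent
{\it 2020 MSC:} Primary: 62G30, 60E15, 60F10; Secondary: 62G20, 62P05.
\end{abstract}

\section{Introduction}

Weighted allocation rules (Furman and Zitikis, 2008) divide the capital of a company among its business lines. Their natural non-parametric estimators are linear combinations of concomitants of order statistics. Building on Yang (1981), Gribkova and Zitikis (2017) proved consistency and asymptotic normality of these estimators, and the tail conditional allocation was later treated under weaker assumptions (Gribkova et al., 2022a,b). Gribkova and Zitikis (2017) stress that the weight function and the laws of the risks interact in a way that is hard to capture by one set of conditions. In the present paper we show that the error probabilities are governed by one quantity, namely the relative entropy needed to move the allocation by a given amount. The same quantity limits every other estimator, and this leads to optimality results.

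Let $X$ be the risk of a business line and $Y$ the risk of the company. Let $P$ be the law of $(X,Y)$. We assume throughout that the cumulative distribution function (cdf) of $Y$ is continuous. The weight function $w$ is any integrable Borel function on $(0,1)$. For a law $Q\ll P$, let $F_Q$ be the cdf of $Y$ under $Q$, and put
\[
\Delta_w(Q)=\int x\,w(F_Q(y))\,Q(\mathrm{d}x,\mathrm{d}y).
\]
The weighted allocation is $\Pi_w=\Delta_w(P)/\int_0^1w(t)\dd t$. The denominator is known, so we work with $\Delta_w$.

The choice $w(t)=\one\{t>p\}$ gives the tail conditional allocation. The choice $w(t)=\nu(1-t)^{\nu-1}$ gives the proportional hazards ($\nu\le1$) and $S$-Gini ($\nu\ge1$) allocations. When $Y=X$, we obtain weighted premiums, whose estimators are $L$-statistics. When $X$ is a group label, the estimators are two-sample linear rank statistics with random group sizes.

Take $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, and let $X_{[k:n]}$ be the concomitant of the order statistic $Y_{k:n}$. We write
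\[
N=n-1,\qquad t_k=\frac{k-1}{N},\qquad \Lambda_k(t)=(1-N|t-t_k|)_+ ,
\]
and study the estimator
\begin{equation}\label{est}
\est=\sum_{k=1}^n c_kX_{[k:n]},\qquad c_k=\int_0^1w(t)\Lambda_k(t)\dd t .
\end{equation}
Thus $w$ is integrated against the polygonal line through the points $(t_k,X_{[k:n]})$. Gribkova and Zitikis (2017) use the scores $w(k/(n+1))/n$. We use local averages instead, because point values of a merely measurable function carry no information. When $w$ has bounded variation, the two estimators differ by $O(n^{-1})\max_i|X_i|$ (see the proof of Theorem~\ref{th-lower}). Moreover, the $\Lambda_k$ are linearly independent, so {\it every} linear combination of concomitants has the form \eqref{est} for some bounded $w$. Our two main inequalities allow $w$ to depend on $n$.

Much is known about deviations of such statistics when $n\to\infty$. For $L$-statistics there are logarithmic asymptotics (e.g., Groeneboom et al., 1979; Boistard, 2007; Gao and Zhao, 2011) and Cram\'er-type theorems (e.g., Bentkus and Zitikis, 1990; Gribkova, 2017; and references therein). For smooth scores, the latter extend to rank statistics and concomitants (Seoh et al., 1985; Puri and Seoh, 1988). Finite-sample bounds for risk measures (e.g., Bartl and Tangpi, 2020; Bartl and Eckstein, 2024) concern a stand-alone risk and aim at the order of the error rather than at the exact exponent. Finite-sample bounds with the exact exponent are classical for finite alphabets and for convex sets of laws (Csisz\'ar, 1984). Neither case covers allocations: $Y$ is continuous, and $\Delta_w(Q)$ is in general neither convex, nor concave, nor monotone in $Q$.

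Our approach is as follows. We tilt the law of the ordered sample in an arbitrary way, for example by conditioning on a large error. We then construct a random population $Q$ whose $t$-th quantile, with the accompanying value of $X$, is distributed as the tilted observation of relative rank $t$. The main point is that $N$ times the mean relative entropy of $Q$ exceeds the entropy of the tilt by at most $\frac32\log n+1$.

Three known ideas enter the construction. The population comes from Ambrosio's superposition principle (Ambrosio and Crippa, 2014). Its entropy is bounded by averaging a forward and a backward inequality, in analogy with the current velocity of a diffusion (Nelson, 1967; Chen et al., 2016). Each of these two inequalities extends the entropy bound of Butucea et al. (2018) for order statistics with given marginals.

Section~\ref{sect-2} contains the results and Section~\ref{sect-3} the proofs. We write $\PP$ and $\E$ when sampling from $P$, and $\|\cdot\|_p$ for the norm of $L_p=L_p(0,1)$.

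\section{Main results}\label{sect-2}

Let $K(Q)=\int\log(\mathrm{d}Q/\mathrm{d}P)\dd Q$ be the relative entropy of $Q\ll P$. Let $\mathcal{Q}$ be the set of laws with $K(Q)<\infty$ under which $X$ is bounded. The functional $\Delta_w$ is finite on $\mathcal Q$, and we put
\[
\Psi(\lambda)=\sup_{Q\in\mathcal Q}\big\{\lambda\Delta_w(Q)-K(Q)\big\}\in(-\infty,\infty].
\]
When $w\equiv1$, this is the cumulant generating function of $X$.

\begin{theorem}\label{th-chernoff}
For every $w\in L_1$, $n\ge2$ and $\lambda\in\mathbb R$,
\[
\E\big[e^{N\lambda\est}\big]\le e\,n^{3/2}\,e^{N\Psi(\lambda)} .
\]
Consequently, for every $r\in\mathbb R$,
\[
\PP(\est\ge r)\le e\,n^{3/2}\exp\Big\{-N\sup_{\lambda\ge0}\big(\lambda r-\Psi(\lambda)\big)\Big\}.
\]
\end{theorem}

Nothing is assumed about the regression of $X$ on $Y$, and the prefactor depends on neither $w$ nor $P$. The theorem covers $w(t)=\nu(1-t)^{\nu-1}$ for every $\nu>0$, including the range $\nu\le1/2$ that is excluded from the central limit theorem of Gribkova and Zitikis (2017).

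A polynomial prefactor cannot be avoided. Let $w\equiv1$, let $Y$ be uniform on $(0,1)$, and let $X=-(\log n)\one\{|Y-1/2|>1/4\}$. Then $e^{N\Psi(1)}\le e2^{-N}$. With probability $nN2^{-N}/8$, each outer quarter of $(0,1)$ contains exactly one observation, and then $e^{N\est}=1/n$. Hence the prefactor must be at least $N/(8e)$.

Exponential moments see only the convex minorant of the rate function
\[
\mathcal I(A)=\inf\{K(Q):Q\in\mathcal Q,\ \Delta_w(Q)\in A\},\qquad \inf\emptyset=\infty,
\]
and convexity fails even for the tail conditional allocation. For example, if $Y$ is uniform, $X=\one\{Y\le1/4\}$ and $w(t)=\one\{t>1/2\}$, then $\Delta_w(Q)=(F_Q(1/4)-1/2)_+$. Thus $\mathcal I(\{0\})=0$ while $0<\mathcal I((0,\infty))<\infty$. The next theorem reaches $\mathcal I$ itself. We write $A^\eta=\{r:\mathrm{dist}(r,A)<\eta\}$.

\begin{theorem}\label{th-sanov}
There is a universal constant $c_0$ with the following property. Let $0<\|w\|_2<\infty$, $n\ge2$, $M>0$ and $\varepsilon\in(0,1)$, and put
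\begin{equation}\label{eta}
\eta=\frac{c_0M\|w\|_2}{\varepsilon^{3/2}\sqrt n}.
\end{equation}
Then, for every Borel set $A\subseteq\mathbb R$,
\[
\PP\Big(\est\in A,\ \max_{i\le n}|X_i|\le M\Big)\le4n^2\exp\big\{-(1-\varepsilon)N\,\mathcal I(A^\eta)\big\}.
\]
\end{theorem}

For a practical reading, let $|X|\le M$. Then, with probability at least $1-\delta$, the estimator lies within $\eta$ of the set
\[
\Big\{\Delta_w(Q):K(Q)\le\frac{\log(4n^2/\delta)}{(1-\varepsilon)N}\Big\}.
\]
The range of a risk functional over an entropy ball is a standard measure of model risk (Glasserman and Xu, 2014). The sampling error of a weighted allocation is therefore bounded by its model risk at an explicit radius, plus a term of order $n^{-1/2}$. This holds however irregular the weight and regression functions are.

The exponents in both theorems are exact. This is the easy direction, and it follows by a change of measure in the manner of Bahadur (1960).

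\begin{theorem}\label{th-lower}
\begin{enumerate}[\rm(i)]
\item For all $w\in L_1$ and $\lambda\in\mathbb R$, we have $N^{-1}\log\E[e^{N\lambda\est}]\to\Psi(\lambda)$ when $n\to\infty$.
\item Let $|X|\le M$, $0<\|w\|_2<\infty$ and $\varepsilon\in(0,1)$. There are $b_n\to0$, depending only on $w$, $M$ and $\varepsilon$, such that for all $n\ge2$ and all Borel sets $A$,
\[
\PP(\est\in A^{b_n})\ge\exp\Big\{-\frac{n\,\mathcal I(A)+\log2}{1-\varepsilon}\Big\}.
\]
If $w$ has bounded variation, then $b_n=O(n^{-1/2})$.
\end{enumerate}
\end{theorem}

We now compare $\est$ with an arbitrary competitor, which may even be designed with knowledge of $P$. To rule out the constant $\Delta_w(P)$, we ask that the competitor have typical error at most $b$ at the laws near $P$.

\begin{corollary}\label{cor-opt}
Let $|X|\le M$, $0<\|w\|_2<\infty$, $\varepsilon\in(0,1)$ and $R\in(0,\infty]$. Let $\widetilde\Delta$ be any estimator based on $n$ observations such that
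\[
Q^{\otimes n}\big(|\widetilde\Delta-\Delta_w(Q)|>b\big)\le\varepsilon\quad\text{whenever}\quad nK(Q)<R .
\]
Then, for every Borel set $A$ and with $\eta$ given by \eqref{eta},
\[
\PP(\est\in A)\le8n^2\Big(\max\big\{\PP(\widetilde\Delta\in A^{\eta+b}),\,e^{-R}\big\}\Big)^{(1-\varepsilon)^2(1-1/n)} .
\]
\end{corollary}

For instance, take $R=\log(1/\delta)$, and suppose that the competitor errs by more than $r$ with probability at most $\delta$. Then $\est$ errs by more than $r+b+\eta$ with probability at most $8n^2\delta^{(1-\varepsilon)^2(1-1/n)}$. This is a finite-sample form of Bahadur efficiency. It holds at each individual pair $(w,P)$, not only in the worst case over a class.

Because of the factor $n^2$, the corollary is informative only at high confidence levels. Our last theorem deals with fixed levels, and it requires only a second moment. We call a sequence of laws $Q_n$ {\it local} if the densities $q_n=\mathrm{d}Q_n/\mathrm{d}P$ are uniformly bounded and $\int(q_n-1)^2\dd P=O(1/n)$. Estimators $\widetilde\Delta_n$ {\it attain the rate} $r_n$ if $(\widetilde\Delta_n-\Delta_w(Q_n))/r_n$ is bounded in $Q_n^{\otimes n}$-probability for every local sequence. They are {\it efficient} if, for some $\varphi\in L_2(P)$ with mean zero,
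\[
\widetilde\Delta_n=\Delta_w(P)+\frac1n\sum_{i=1}^n\varphi(X_i,Y_i)+o_{\PP}(n^{-1/2}),
\]
and $\sqrt n(\widetilde\Delta_n-\Delta_w(Q_n))$ converges in law to $\mathcal N(0,\int\varphi^2\dd P)$ under $Q_n^{\otimes n}$ for every local sequence.

\begin{theorem}\label{th-local}
Let $\E[X^2]<\infty$. Let $w$ be bounded on $[0,1]$ and continuously differentiable in neighbourhoods of $0$ and $1$, the endpoints included.
\begin{enumerate}[\rm(i)]
\item Let $\sqrt n\,r_n$ be positive and non-decreasing. If some estimators attain the rate $r_n$, then so does $\est$.
\item If some estimators are efficient, then so is $\est$.
\end{enumerate}
\end{theorem}

The modulus of continuity and the differentiability of a functional are known to give necessary conditions for the existence of such estimators (Donoho and Liu, 1991; van der Vaart, 1991). The proof shows that, for weighted allocations, these conditions, taken along local sequences, already suffice for $\est$. Away from the endpoints, $w$ is only assumed to be bounded and measurable.

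\section{Proofs}\label{sect-3}

\paragraph{Reductions.}
It suffices to prove Theorems \ref{th-chernoff} and \ref{th-sanov} for bounded $X$. Indeed, let $p_M=P(|X|\le M)>0$, and let $P_M$ be $P$ conditioned on $|X|\le M$. On the event $\{\max_i|X_i|\le M\}$ we have $P^{\otimes n}=p_M^nP_M^{\otimes n}$. The entropy of $Q\ll P_M$ relative to $P_M$ is $K(Q)+\log p_M$. The bounds for $P_M$ therefore give the bounds for $P$ on this event, with an extra factor of at most $p_M^{n-N}\le1$. In Theorem~\ref{th-chernoff} we then let $M\to\infty$.

By scaling, we may take $|X|\le1$ in these two theorems. Replacing $Y$ by $F_P(Y)$ changes neither the ranks, nor $K$, nor $\Delta_w$. Hence we assume throughout this section that $Y$ is uniform on $(0,1)$, and we write $z=(x,y)$ and $P(\mathrm{d}z)=P(\mathrm{d}x\mid y)\dd y$. From now on, $Z_k=(X_k,Y_k)$ denotes the {\it ordered} pair $(X_{[k:n]},Y_{k:n})$. The vector $\mathbf Z=(Z_1,\dots,Z_n)$ has $P^{\otimes n}$-density $n!$ on $\{y_1<\dots<y_n\}$.

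\paragraph{The tilted sample.}
Let $f$ be a Borel function, bounded away from $0$ and $\infty$, with $\E[f(\mathbf Z)]=1$. Put $H=\E[f(\mathbf Z)\log f(\mathbf Z)]$. We write $\PP_f$ and $\E_f$ when $\mathbf Z$ has density $n!f$.

Fix $v\in L_1$ and $\sigma>0$. We shall take either $v=0$ or $v=w$. The assumption $|X|\le1$ is in force when $v\ne0$ and is not needed when $v=0$. For $k=1,\dots,N$, let $T_k$ be uniform on $I_k=(t_k,t_{k+1})$, and let $\xi$ have density $\theta(s)=e^{-|s|/\sigma}/(2\sigma)$. These variables are independent of each other and of $\mathbf Z$. With $T_0=0$ and $T_n=\infty$, define for $t\in[0,1]$
\begin{gather*}
Z(t)=(X(t),Y(t))=Z_k\quad\text{when } T_{k-1}\le t<T_k,\\
V(t)=\int_0^tv(u)X(u)\dd u,\qquad S(t)=\xi+V(t).
\end{gather*}
Given $\mathbf Z$, the event $Z(t)=Z_k$ has probability $\Lambda_k(t)$. Hence
\begin{equation}\label{mean}
\E_f\Big[\int_0^1w(t)X(t)\dd t\ \Big|\ \mathbf Z\Big]=\est .
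\end{equation}

For $t\in I_k$ we need three densities with respect to $P(\mathrm{d}z)\dd s$. Let $\rho_t(z,s)$ be the density of $(Z(t),S(t))$. Let $\alpha_t(z,s)$ and $\beta_t(z,s)$ be the conditional densities of $(Z_k,S(t))$ and $(Z_{k+1},S(t))$, respectively, given $T_k=t$. We also put
\[
J_t(y,s)=N\,\E_f\big[\one\{Y_k<y<Y_{k+1}\}\,\theta(s-V(t))\mid T_k=t\big].
\]
We use the versions obtained by integrating $n!f\,\theta(s-V(t))$ over the remaining variables. They are jointly measurable, finite and strictly positive for $0<y<1$. We write
\[
\langle g\rangle=\int_0^1\!\!\iint g_t(z,s)\,P(\mathrm{d}z)\dd s\dd t,\qquad \gamma=\E_f[1-Y_n+Y_1],
\]
so that $\langle J\rangle=1-\gamma$. Finally, for $a\ge0$ and $j>0$, let
\begin{equation}\label{Phi}
\Phi(a,j)=a\log\frac aj-a+j=\sup_{\ell\in\mathbb R}\big\{a\ell-j(e^\ell-1)\big\}.
\end{equation}
This function is non-negative, convex and homogeneous of degree one.

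We use the following result.

\begin{theorem}[Superposition principle; Ambrosio and Crippa, 2014, Theorem 3.4]\label{th-super}
Let $\mu_t$, $0\le t\le1$, be probability measures on $\mathbb R^d$, and let $\mathbf b_t$ be a jointly Borel vector field with $\int_0^1\int|\mathbf b_t|\dd\mu_t\dd t<\infty$. Suppose that
\[
\int\psi\dd\mu_t-\int\psi\dd\mu_0=\int_0^t\!\!\int\mathbf b_u\cdot\nabla\psi\dd\mu_u\dd u
\]
for all $t$ and all $\psi\in C_c^\infty(\mathbb R^d)$. Then there is a random absolutely continuous curve $\omega$ such that $\omega_t$ has law $\mu_t$ for every $t$ and, almost surely, $\dot\omega_t=\mathbf b_t(\omega_t)$ for almost every $t$.
\end{theorem}

The first lemma turns the tilted sample into a random population. We write $\PP^*$ and $\E^*$ for the randomness of the curve.

\begin{lemma}\label{lem-pop}
There is a random absolutely continuous curve $(y_t,s_t)$, distributed for each $t$ as $(Y(t),S(t))$ under $\PP_f$, such that $y_t$ is strictly increasing and
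\[
q(x,y_t)=\frac{\rho_t(x,y_t,s_t)}{J_t(y_t,s_t)},\qquad q(x,y)=0\ \text{ for } y\notin(y_0,y_1),
\]
is the $P$-density of a law $Q$ with $F_Q(y_t)=t$. Moreover, for every Borel $G\ge0$,
\begin{gather}
\Delta_v(Q)=s_1-s_0,\label{pop-a}\\
\E^*\Big[\int G(F_Q(y),z)\,Q(\mathrm{d}z)\Big]=\int_0^1\E_f[G(t,Z(t))]\dd t,\label{pop-b}\\
\E^*[K(Q)]=\gamma+\langle\Phi(\rho,J)\rangle.\label{pop-c}
\end{gather}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem-pop}.}
The law $\mu_t$ of $(Y(t),S(t))$ has Lebesgue density $\bar\rho_t(y,s)=\int\rho_t(x,y,s)P(\mathrm{d}x\mid y)$. The conditional law of $X(t)$ given this pair is $\pi_t(\mathrm{d}x\mid y,s)=(\rho_t/\bar\rho_t)P(\mathrm{d}x\mid y)$. For $\psi\in C^\infty_c(\mathbb R^2)$, the increment $\psi(Y(t),S(t))-\psi(Y(0),S(0))$ equals
\[
\sum_{k:\,T_k\le t}\int_{Y_k}^{Y_{k+1}}\partial_y\psi(y,S(T_k))\dd y+\int_0^tv(u)X(u)\,\partial_s\psi(Y(u),S(u))\dd u ,
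\]
where $1\le k\le N$. The sum has expectation $\int_0^t\iint J_u\,\partial_y\psi\dd y\dd s\dd u$. Hence the equation of Theorem~\ref{th-super} holds with
\[
\mathbf b_t(y,s)=\Big(\frac{J_t(y,s)}{\bar\rho_t(y,s)},\ v(t)\int x\,\pi_t(\mathrm{d}x\mid y,s)\Big)
\]
for $0<y<1$, and $\mathbf b_t=0$ elsewhere. Also, $\int_0^1\int|\mathbf b_t|\dd\mu_t\dd t\le1+\|v\|_1$.

Let $(y_t,s_t)$ be the curve given by that theorem. Almost surely, $y_t\in(0,1)$ and $\dot y_t=J_t/\bar\rho_t>0$ for almost every $t$, so $y_t$ is strictly increasing. The substitution $y=y_t$ gives, for Borel $g\ge0$,
\[
\int g\,q\dd P=\int_0^1\!\!\int g(x,y_t)\,\pi_t(\mathrm{d}x\mid y_t,s_t)\dd t .
\]
Thus $Q$ is a probability measure and $F_Q(y_t)=t$. The same formula shows that $\Delta_v(Q)=\int_0^1\dot s_t\dd t$, which is \eqref{pop-a}. Since $(y_t,s_t)$ has law $\mu_t$, it also gives \eqref{pop-b}. Finally, by the same substitution and the homogeneity of $\Phi$,
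\[
K(Q)=\int\Phi(q,1)\dd P=1-y_1+y_0+\int_0^1\!\!\int\frac{\Phi(\rho_t,J_t)}{\bar\rho_t}(x,y_t,s_t)\,P(\mathrm{d}x\mid y_t)\dd t .
\]
Taking expectations proves \eqref{pop-c}. \qed

\medskip
The second lemma bounds the entropy of the tilted sample from below in two ways, by reading the sample from left to right and from right to left.

\begin{lemma}\label{lem-entropy}
We have
\begin{align}
N\big(\gamma+\langle\Phi(\beta,J)\rangle\big)&\le H+\log(en^{3/2}),\label{fwd}\\
N\big(\gamma+\langle\Phi(\alpha,J)\rangle\big)&\le H+\log(en^{3/2})+\log(1+\|v\|_1/\sigma).\label{bwd}
\end{align}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem-entropy}.}
Let $\mathbf T=(T_1,\dots,T_N)$. As a reference measure for $(\mathbf Z,\mathbf T,\xi)$, take the product of $P^{\otimes n}$ restricted to $\{y_1<\dots<y_n\}$, the law of $\mathbf T$, and Lebesgue measure. The true density is $m=n!f\,\theta(\xi)$. For a bounded Borel function $\ell_t(z,s)$, put $S_k=S(T_k)$ and
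\[
\Gamma_k=N\int\one\{Y_k<y<Y_{k+1}\}\,e^{\ell_{T_k}(z,S_k)}P(\mathrm{d}z),
\]
and define
\[
m^{+}=\theta(\xi)\prod_{k=1}^NN\exp\big\{\ell_{T_k}(Z_{k+1},S_k)-\Gamma_k\big\}.
\]
The variable $S_k$ is a function of $\xi$, $\mathbf T$ and $Z_1,\dots,Z_k$ only. Hence the $k$-th factor, once integrated over $X_{k+1}$, is the derivative of $-e^{-\Gamma_k}$ with respect to $Y_{k+1}$. Its integral over $Y_{k+1}>Y_k$ is thus at most $1$. Integrating out $Z_n,Z_{n-1},\dots$ in turn shows that $m^+$ has total mass at most $1$.

By Jensen's inequality, $\E_f[\log(m^+/m)]\le0$. The definitions of $\beta$ and $J$ give $\sum_k\E_f[\ell_{T_k}(Z_{k+1},S_k)]=N\langle\ell\beta\rangle$ and $\sum_k\E_f[\Gamma_k]=N\langle e^\ell J\rangle$. Therefore
\[
N\langle\ell\beta-e^\ell J\rangle\le H+\log n!-N\log N .
\]
We add $N=N(\gamma+\langle J\rangle)$ to both sides and use $N!\le eN^{N+1/2}e^{-N}$ to obtain
\[
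N\big(\gamma+\langle\ell\beta-(e^\ell-1)J\rangle\big)\le H+\log(en^{3/2}).
\]
Now let $\ell$ be $\log(\beta/J)$ truncated at $\pm L$. The integrand is non-negative and increases to $\Phi(\beta,J)$ when $L\to\infty$. This proves \eqref{fwd}.

For \eqref{bwd}, we use $\xi'=S(1)=\xi+V(1)$ as a coordinate in place of $\xi$. This change preserves the reference measure. Now $S_k=\xi'-\int_{T_k}^1v(u)X(u)\dd u$ is a function of $\xi'$, $\mathbf T$ and $Z_{k+1},\dots,Z_n$ only. Let $\theta_*$ be the Laplace density with scale $\sigma_*=\sigma+\|v\|_1$, and define
\[
m^{-}=\theta_*(\xi')\prod_{k=1}^NN\exp\big\{\ell_{T_k}(Z_{k},S_k)-\Gamma_k\big\}.
\]
Integrating out $Z_1,Z_2,\dots$ in turn shows that $m^-$ has mass at most $1$. The previous argument applies with $\alpha$ in place of $\beta$, and with the additional term
\[
\E_f\Big[\log\frac{\theta(\xi)}{\theta_*(\xi')}\Big]=\log\frac{\sigma_*}{\sigma}-1+\frac{\E_f[|\xi'|]}{\sigma_*}\le\log\frac{\sigma_*}{\sigma}
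\]
on the right-hand side. \qed

\medskip
The third lemma combines the two directions.

\begin{lemma}\label{lem-cost}
If $v=0$, then
\begin{equation}\label{cost-0}
N\,\E^*[K(Q)]\le H+\log(en^{3/2}).
\end{equation}
If $\|v\|_2=1$ and $\sigma=4/(\kappa\sqrt N)$ for some $\kappa\in(0,1]$, then
\begin{equation}\label{cost-1}
N\,\E^*[K(Q)]\le(1+11\kappa)\big(H+\log(en^2)\big)+8\kappa .
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem-cost}.}
If $v=0$, then $\alpha_t$, $\beta_t$ and $J_t$ do not depend on $t\in I_k$, and
\begin{equation}\label{interp}
\rho_t=\Lambda_k(t)\alpha_t+\Lambda_{k+1}(t)\beta_t .
\end{equation}
The two coefficients add up to $1$, and each has average $1/2$ over $I_k$. By convexity, $\langle\Phi(\rho,J)\rangle\le\frac12\langle\Phi(\alpha,J)+\Phi(\beta,J)\rangle$. Bound \eqref{cost-0} now follows from \eqref{pop-c} and Lemma~\ref{lem-entropy}.

For \eqref{cost-1} we need a perturbation inequality. If $a'=ae^{u_1}$ and $j'=je^{u_2}$ with $|u_1|,|u_2|\le\delta\le\kappa/2$, then
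\begin{equation}\label{perturb}
\Phi(a',j')\le(1+11\kappa)\Phi(a,j)+32\delta^2a/\kappa .
\end{equation}
To see this, put $r=u_1-u_2$, so that $|r|\le2\delta\le\kappa$ and
\[
\Phi(a',j')=e^{u_1}\big\{\Phi(a,j)+ar+j(e^{-r}-1)\big\}.
\]
By \eqref{Phi}, $ar\le\kappa\Phi(a,j)+\kappa j(e^{r/\kappa}-1)$. We have $e^{u_1}\le1+\kappa$, and $e^x-1\le x+x^2$ for $|x|\le1$. Thus $\Phi(a',j')\le(1+3\kappa)\Phi(a,j)+16\delta^2j/\kappa$. Taking $\ell=-\log2$ in \eqref{Phi} gives $j\le2a+2\Phi(a,j)$, and \eqref{perturb} follows.

Let $\delta_k=2\sigma^{-1}\int_{I_k}|v(t)|\dd t$. By the Cauchy--Schwarz inequality,
\[
\sum_{k=1}^N\delta_k^2\le\frac{4}{N\sigma^2}=\frac{\kappa^2}4 ,
\]
and in particular $\delta_k\le\kappa/2$. For $t\in I_k$, the ratio $\theta(s-V(t))/\theta(s-V(t_k))$ lies between $e^{-\delta_k/2}$ and $e^{\delta_k/2}$. Replacing $V(t)$ by $V(t_k)$ thus changes each of $\rho_t,\alpha_t,\beta_t,J_t$ by at most this factor. The pair $(\mathbf Z,V(t_k))$ is independent of $T_k$. So, after the replacement, the last three functions do not depend on $t\in I_k$, and \eqref{interp} holds. Consequently, for all $t,u\in I_k$,
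\[
\Big|\log\frac{\rho_t}{\Lambda_k(t)\alpha_u+\Lambda_{k+1}(t)\beta_u}\Big|\le\delta_k,\qquad\Big|\log\frac{J_t}{J_u}\Big|\le\delta_k .
\]
We apply \eqref{perturb} and the convexity of $\Phi$, integrate over $(z,s)$ and $t\in I_k$, and average over $u\in I_k$. Since $\alpha_u$ and $\beta_u$ are probability densities, summation over $k$ gives
\[
N\langle\Phi(\rho,J)\rangle\le(1+11\kappa)\frac N2\big\langle\Phi(\alpha,J)+\Phi(\beta,J)\big\rangle+\frac{32}\kappa\sum_{k=1}^N\delta_k^2 .
\]
The last term is at most $8\kappa$, and $1+\|v\|_1/\sigma\le n$. Equation \eqref{pop-c} and Lemma~\ref{lem-entropy} now give \eqref{cost-1}. \qed

\paragraph{Proof of Theorem \ref{th-chernoff}.}
Since $|X|\le1$, the estimator is bounded, and we can take $f=e^{N\lambda\est}/\E[e^{N\lambda\est}]$. Let $v=0$. By \eqref{cost-0}, the random law $Q$ belongs to $\mathcal Q$ almost surely. By \eqref{mean} and \eqref{pop-b}, $\E_f[\est]=\E^*[\Delta_w(Q)]$. Hence
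\begin{align*}
\log\E\big[e^{N\lambda\est}\big]=N\lambda\E_f[\est]-H
&\le N\,\E^*\big[\lambda\Delta_w(Q)-K(Q)\big]+\log(en^{3/2})\\
&\le N\Psi(\lambda)+\log(en^{3/2}).
\end{align*}
The tail bound follows from Markov's inequality. \qed

\paragraph{Proof of Theorem \ref{th-sanov}.}
We may assume that $|X|\le M=1$ and $\|w\|_2=1$, and that $p=\PP(\est\in A)>0$. Take
\[
\kappa=\frac{\varepsilon}{13},\qquad v=w,\qquad\sigma=\frac4{\kappa\sqrt N},\qquad f=\kappa+\frac{1-\kappa}{p}\one\{\est\in A\}.
\]
Then $\PP_f(\est\in A)\ge1-\kappa$. Also, $f\le1/p$, and so $H\le\log(1/p)$.

Given $\mathbf Z$, the variable $V(1)$ is a sum of $N$ independent terms, the $k$-th of which is bounded by $\int_{I_k}|w(t)|\dd t$. Its conditional variance is therefore at most $1/N$, and its conditional mean is $\est$ by \eqref{mean}. Thus
\[
\E_f[S(0)^2]=2\sigma^2,\qquad\E_f\big[(S(1)-\est)^2\big]\le3\sigma^2 .
\]
The variables $s_0$ and $s_1$ are distributed as $S(0)$ and $S(1)$, so Chebyshev's inequality gives
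\[
\PP^*(|s_0|\ge\eta/2)+\PP^*(s_1\notin A^{\eta/2})\le\kappa+20\sigma^2/\eta^2 .
\]
We choose the universal constant $c_0$ so that $20\sigma^2/\eta^2\le\kappa$. By \eqref{pop-a}, $\Delta_w(Q)\in A^\eta$ with probability at least $1-2\kappa$. Bound \eqref{cost-1} shows that $Q\in\mathcal Q$ almost surely and that
\[
(1-2\kappa)N\,\mathcal I(A^\eta)\le N\,\E^*[K(Q)]\le(1+11\kappa)\log(en^2/p)+8\kappa .
\]
We have $(1-2\kappa)/(1+11\kappa)\ge1-\varepsilon$ and $8\kappa/(1+11\kappa)\le1/3$. Since $e^{4/3}<4$, solving for $p$ completes the proof. \qed

\paragraph{Proof of Theorem \ref{th-lower}.}
With $U_{k:n}$ denoting uniform order statistics, put
\[
d_n(w)=\sum_{k=1}^n\E\big[|c_k-w(U_{k:n})/n|\big].
\]
This is a seminorm in $w$, and $d_n(w)\le2\|w\|_1$. Let $w$ be the indicator of $(p,1]$ or of $[p,1]$. Then $\sum_k|c_k-w(t_k)/n|\le5/N$. By monotonicity,
\[
\sum_k|w(t_k)-w(U_{k:n})|=\Big|\sum_kw(t_k)-\sum_kw(U_{k:n})\Big| ,
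\]
and the mean of this quantity is $O(\sqrt n)$ uniformly in $p$. Functions of bounded variation are signed mixtures of such indicators, so for them $d_n(w)=O(n^{-1/2})$. By density, $d_n(w)\to0$ for every $w\in L_1$. With $k/(n+1)$ in place of $U_{k:n}$, the same argument gives the comparison of scores stated after \eqref{est}.

Let $|X|\le M$ under $Q\in\mathcal Q$. When sampling from $Q$, the mean distance between $\est$ and $n^{-1}\sum_kX_kw(F_Q(Y_k))$ is at most $Md_n(w)$. The latter statistic is an average of $n$ independent variables, taken in sorted order. It has mean $\Delta_w(Q)$ and variance at most $M^2\|w\|_2^2/n$.

By Jensen's inequality, it follows that
\[
\log\E\big[e^{N\lambda\est}\big]\ge N\lambda\Delta_w(Q)-N|\lambda|Md_n(w)-nK(Q).
\]
Together with Theorem~\ref{th-chernoff}, this proves (i).

For (ii), let $b_n=M(d_n(w)+\|w\|_2n^{-1/2})/\varepsilon$. If $\Delta_w(Q)\in A$, then the event $B=\{\est\in A^{b_n}\}$ has $Q^{\otimes n}(B)\ge1-\varepsilon$ by Markov's inequality. It remains to apply the data-processing inequality
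\begin{equation}\label{dp}
nK(Q)\ge Q^{\otimes n}(B)\log\frac1{\PP(B)}-\log2
\end{equation}
and to take the infimum over $Q$. \qed

\paragraph{Proof of Corollary \ref{cor-opt}.}
Let $B=\{\widetilde\Delta\in A^{\eta+b}\}$ and $\delta=\max\{\PP(B),e^{-R}\}$. Suppose that $\Delta_w(Q)\in A^\eta$. Then either $nK(Q)\ge R\ge\log(1/\delta)$, or $Q^{\otimes n}(B)\ge1-\varepsilon$ and we can use \eqref{dp}. Hence $n\,\mathcal I(A^\eta)\ge(1-\varepsilon)\log(1/\delta)-\log2$, and Theorem~\ref{th-sanov} gives the result. \qed

\paragraph{Proof of Theorem \ref{th-local}.}
In case (i), put $\varphi=0$. In case (ii), let $\varphi$ be the function in the definition of efficiency. Define
\begin{gather*}
\mathcal R(Q)=\Delta_w(Q)-\Delta_w(P)-\int\varphi\dd Q,\\
\widehat{\mathcal R}=\est-\Delta_w(P)-\sum_{k=1}^n\varphi(Z_k)\int_0^1\Lambda_k(t)\dd t .
\end{gather*}
The last sum differs from the sample mean of $\varphi$ by $o_\PP(n^{-1/2})$, because $\max_k|\varphi(Z_k)|=o_\PP(\sqrt n)$. Below, $c$ denotes positive constants that depend on neither $n$ nor $f$.

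\paragraph{\it Part 1: what the competitor implies.}
Along a local sequence, the likelihood ratio of $Q_n^{\otimes n}$ to $P^{\otimes n}$ has a bounded second moment, so $Q_n^{\otimes n}$ is contiguous to $P^{\otimes n}$. In case (i), $\widetilde\Delta_n$ is therefore within $O(r_n)$ of both $\Delta_w(P)$ and $\Delta_w(Q_n)$ in $Q_n^{\otimes n}$-probability. In case (ii), contiguity and Lindeberg's theorem show that $\sqrt n(\widetilde\Delta_n-\Delta_w(P)-\int\varphi\dd Q_n)$ has the same limit law under $Q_n^{\otimes n}$ as $\sqrt n(\widetilde\Delta_n-\Delta_w(Q_n))$. Hence, for every local sequence,
\begin{equation}\label{nec}
\mathcal R(Q_n)=O(r_n)\ \text{ in case (i)},\qquad\mathcal R(Q_n)=o(n^{-1/2})\ \text{ in case (ii)}.
\end{equation}
By contiguity again, it suffices to deduce from \eqref{nec} that $\widehat{\mathcal R}=O_\PP(r_n)$ in case (i) and $\widehat{\mathcal R}=o_\PP(n^{-1/2})$ in case (ii).

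\paragraph{\it Part 2: removing the endpoints.}
Let $u\in C^1[0,1]$ agree with $w$ near $0$ and $1$. Let $\mu$ be either $Q_n$ or the empirical law of the sample; in the second case, remainders are understood in probability. Since $\sup_y|F_\mu(y)-y|=O(n^{-1/2})$, we have
\[
\int xu(F_\mu(y))\dd\mu=\int xu(y)\dd\mu+\int xu'(y)(F_\mu(y)-y)\dd\mu+o(n^{-1/2}).
\]
Replacing $\mathrm{d}\mu$ by $\mathrm{d}P$ in the last integral costs $O(1/n)$. For $Q_n$ this follows from the Cauchy--Schwarz inequality. For the empirical law, the difference is a degenerate $V$-statistic whose kernel is square integrable, also on the diagonal. The right-hand side is thus $\Delta_u(P)+\int\varphi_u\dd\mu+o(n^{-1/2})$, where
\[
\varphi_u(x,y)=xu(y)-\Delta_u(P)+\E\big[Xu'(Y)(\one\{y\le Y\}-Y)\big].
\]
For the empirical law, the left-hand side is $\widehat\Delta_u+o_\PP(n^{-1/2})$. Indeed, the scores of $u$ are $u(k/n)/n+O(n^{-2})$ for $1<k<n$, and $O(1/n)$ for $k=1,n$.

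We may therefore replace $w$ by $w-u$ and, in case (ii), $\varphi$ by $\varphi-\varphi_u$. Now $w=0$ outside $(3\tau,1-3\tau)$ for some $\tau\in(0,1/6)$. Take $q_n=1+g/\sqrt n$, where $g$ is bounded, has mean zero, and vanishes outside $\{y<3\tau\}$. Then $\Delta_w(Q_n)=\Delta_w(P)$, and in case (ii) statement \eqref{nec} gives $\int\varphi g\dd P=0$. Hence, in both cases, $\varphi$ is almost surely constant on $\{y<3\tau\}$, and likewise on $\{y>1-3\tau\}$.

\paragraph{\it Part 3: populations at distance of order $n^{-1/2}$.}
Taking $f$ proportional to $2+\mathrm{sign}(\widehat{\mathcal R})$, and also $f\equiv1$, we see that
\begin{equation}\label{dual}
\E[|\widehat{\mathcal R}|]\le5\sup\big\{|\E_f[\widehat{\mathcal R}]|:1/3\le f\le3\big\}.
\end{equation}
Fix such an $f$ and apply Lemma~\ref{lem-pop} with $v=0$. By \eqref{pop-b}, $\E_f[\widehat{\mathcal R}]=\E^*[\mathcal R(Q)]$. By \eqref{pop-b} and Jensen's inequality, $\E^*[\mathcal R(Q)^2]\le c$. Since $y_t$ is distributed as $Y(t)$ and $f\le3$, the event
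\[
D=\big\{|y_{2\tau}-2\tau|<\tau,\ |y_{1-2\tau}-(1-2\tau)|<\tau\big\}
\]
fails with exponentially small probability. Hence $\E^*[|\mathcal R(Q)|\one_{D^c}]\le c/n$.

On $D$, we replace $q$ by $2\tau/y_{2\tau}$ on $\{y<y_{2\tau}\}$ and by $2\tau/(1-y_{1-2\tau})$ on $\{y>y_{1-2\tau}\}$. This gives a law $Q'$ with density $q'$, and $\mathcal R(Q')=\mathcal R(Q)$ by Part~2. We claim that
\begin{equation}\label{chi}
q'\le9/\tau,\qquad\E^*\Big[\one_D\int(q'-1)^2\dd P\Big]\le c/n .
\end{equation}

Since $v=0$, we can drop the common factor $\theta(s)$ and write $\alpha_k,\beta_k,J_k$ for the values on $I_k$. When $f\equiv1$, these functions are $\tilde h_kJ_k^0$, $h_kJ_k^0$ and $J_k^0$, respectively, where
\[
J_k^0(y)=N\binom nky^k(1-y)^{n-k},\qquad\tilde h_k(y)=\frac k{Ny},\qquad h_k(y)=\frac{n-k}{N(1-y)} .
\]
The tilt changes each of them by a factor between $1/3$ and $3$. Thus $\alpha_k,\beta_k\le9J_k/\tau$ on $W=\{\tau<y<1-\tau\}$, and the first bound in \eqref{chi} follows.

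We turn to the second bound. The two end pieces contribute at most $c/n$, because $\E^*[(y_t-t)^2]\le c/n$. By the substitution used for \eqref{pop-c}, and by \eqref{interp} and convexity, the middle piece contributes at most
\[
\frac1{2N}\sum_{k=1}^N\int_W\frac{(\alpha_k-J_k)^2+(\beta_k-J_k)^2}{J_k}\dd P .
\]
Under $\PP$ and given $Z_1,\dots,Z_k$, the variable $Y_{k+1}$ has hazard rate $Nh_k$ on $(Y_k,1)$. So, for bounded functions $\ell_k$ vanishing outside $W$, successive integration as in Lemma~\ref{lem-entropy} shows that
\[
\prod_{k=1}^N\exp\Big\{\ell_k(Z_{k+1})-N\int\one\{Y_k<y<Y_{k+1}\}(e^{\ell_k}-1)h_k\dd P\Big\}
\]
has $\PP$-mean at most $1$. Jensen's inequality and optimization over the $\ell_k$, as in that lemma, give
\[
\sum_{k=1}^N\int_W\Phi(\beta_k,h_kJ_k)\dd P\le H\le\log3 .
\]
Since $\Phi(a,j)\ge(a-j)^2/(2\max\{a,j\})$, it follows that $\sum_k\int_W(\beta_k-h_kJ_k)^2/J_k\dd P\le c$. Furthermore, $\sum_k(h_k-1)^2J_k\le3\sum_k(h_k-1)^2J_k^0\le c$ on $W$, by the formula for the binomial variance. Hence $\sum_k\int_W(\beta_k-J_k)^2/J_k\dd P\le c$. Reading the sample from right to left gives the same bound for $\alpha_k$, and \eqref{chi} is proved.

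\paragraph{\it Part 4: conclusion.}
Let $\varpi(x)$ be the supremum of $|\mathcal R(Q)|$ over all laws whose densities satisfy $q\le9/\tau$ and $\int(q-1)^2\dd P\le x$. The function $\varpi$ is bounded and non-decreasing. Near-maximizers at $x=1/n$ form a local sequence, so \eqref{nec} holds with $\varpi(1/n)$ in place of $\mathcal R(Q_n)$. By Part~3,
\[
|\E_f[\widehat{\mathcal R}]|\le\E^*\Big[\one_D\,\varpi\Big(\int(q'-1)^2\dd P\Big)\Big]+\frac cn .
\]

In case (i), we have $r_j\le r_n\sqrt{n/j}$ for $j\le n$, and so $\varpi(x)\le cr_n(1+\sqrt{nx})$ for all $x\ge0$. Bounds \eqref{dual} and \eqref{chi} give $\E[|\widehat{\mathcal R}|]=O(r_n)$. In case (ii), for every $\kappa>0$ there is $c_\kappa$ such that $\varpi(x)\le\kappa\sqrt x+c_\kappa x$ for all $x\ge0$. The same bounds give $\E[|\widehat{\mathcal R}|]=o(n^{-1/2})$. In view of Part~1, this proves Theorem~\ref{th-local}. \qed

\section*{References}
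\begingroup\small\parindent0pt\parskip3pt

Ambrosio, L., Crippa, G. (2014). Continuity equations and ODE flows with non-smooth velocity. {\it Proc. Roy. Soc. Edinburgh Sect. A}, 144, 1191--1244.

Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. {\it Sankhy\=a}, 22, 229--252.

Bartl, D., Eckstein, S. (2024). Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

Bartl, D., Tangpi, L. (2020). Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.

Bentkus, V., Zitikis, R. (1990). Probabilities of large deviations for $L$-statistics. {\it Lithuanian Math. J.}, 30, 215--222.

Boistard, H. (2007). Large deviations for $L$-statistics. {\it Statist. Decisions}, 25, 89--125.

Butucea, C., Delmas, J.-F., Dutfoy, A., Fischer, R. (2018). Maximum entropy distribution of order statistics with given marginals. {\it Bernoulli}, 24, 115--155.

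Chen, Y., Georgiou, T.T., Pavon, M. (2016). On the relation between optimal transport and Schr\"odinger bridges: a stochastic control viewpoint. {\it J. Optim. Theory Appl.}, 169, 671--691.

Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. {\it Ann. Probab.}, 12, 768--793.

Donoho, D.L., Liu, R.C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.}, 19, 633--667.

Furman, E., Zitikis, R. (2008). Weighted risk capital allocations. {\it Insurance Math. Econom.}, 43, 263--269.

Gao, F., Zhao, X. (2011). Delta method in large deviations and moderate deviations for estimators. {\it Ann. Statist.}, 39, 1211--1240.

Glasserman, P., Xu, X. (2014). Robust risk measurement and model risk. {\it Quant. Finance}, 14, 29--58.

Gribkova, N. (2017). Cram\'er type large deviations for trimmed $L$-statistics. {\it Probab. Math. Statist.}, 37, 101--118.

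Gribkova, N., Su, J., Zitikis, R. (2022a). Empirical tail conditional allocation and its consistency under minimal assumptions. {\it Ann. Inst. Statist. Math.}, 74, 713--735.

Gribkova, N., Su, J., Zitikis, R. (2022b). Inference for the tail conditional allocation: large sample properties, insurance risk assessment, and compound sums of concomitants. {\it Insurance Math. Econom.}, 107, 199--222.

Gribkova, N., Zitikis, R. (2017). Weighted allocations, their concomitant-based estimators, and asymptotics. arXiv:1710.03305.

Groeneboom, P., Oosterhoff, J., Ruymgaart, F.H. (1979). Large deviation theorems for empirical probability measures. {\it Ann. Probab.}, 7, 553--586.

Nelson, E. (1967). {\it Dynamical Theories of Brownian Motion}. Princeton University Press.

Puri, M.L., Seoh, M. (1988). On the rate of convergence in normal approximation and large deviation probabilities for a class of statistics. {\it Theory Probab. Appl.}, 33.

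Seoh, M., Ralescu, S.S., Puri, M.L. (1985). Cram\'er type large deviations for generalized rank statistics. {\it Ann. Probab.}, 13, 115--125.

van der Vaart, A. (1991). On differentiable functionals. {\it Ann. Statist.}, 19, 178--204.

Yang, S.S. (1981). Linear combinations of concomitants of order statistics with application to testing and estimation. {\it Ann. Inst. Statist. Math.}, 33, 463--470.

\endgroup
\end{document}
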